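\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathsf M}
\newcommand{\ii}{\mathrm i}
\newcommand{\ve}{\varepsilon}
\newcommand{\co}{\operatorname{conv}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\halmos}{\hfill\mbox{$\Box$}\par\medskip}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{On the number of faces of convex hulls\\ of weakly dependent Gaussian sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The R\'enyi--Sulanke asymptotics for the number of faces of a Gaussian polytope are shown to hold, with the same constants, for a class of dependent and differently distributed points. Let $\{X_n\}$ be a centered Gaussian sequence in $\R^d$, $d\ge2$, such that: 1) $X_n$ converges weakly to a non-degenerate limit; 2) $E\ip{X_n}{x}\ip{X_m}{x}\to0$ for every $x$ as $n,m,|n-m|\to\infty$; 3) the covariance of the whole sequence dominates a positive multiple of the identity. No rate is assumed in 1) or 2). Then the number of $k$-faces of $W_n=\co\{X_1,\ldots,X_n\}$ satisfies
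$$
\frac{f_k(W_n)}{(\ln n)^{(d-1)/2}}\;\longrightarrow\;c_{d,k}\quad\mbox{in }L^1,
$$
where $c_{d,k}$ is the constant of the i.i.d.\ case. The limit distribution of the facets is also found. Examples show that 3) cannot be omitted, and that 1) cannot be replaced by the convergence of the normalized hulls to an ellipsoid.
\end{abstract}

\section{Introduction and formulation of results}

Throughout, $d\ge2$ is fixed, $|\cdot|$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and inner product, and $\Sp$ is the unit sphere of $\R^d$ with surface measure $d\theta$. We write $f_k(P)$ for the number of $k$-dimensional faces of a polytope $P\subset\R^d$. Faces of dimension $d-1$ are called facets; a facet $F$ has outer unit normal $\theta_F$ and $(d-1)$-dimensional volume $|F|$. Given a centered Gaussian sequence $\{X_n\}$ in $\R^d$, put
$$
W_n=\co\{X_1,\ldots,X_n\},\qquad b(n)=\sqrt{2\ln n}.
$$

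For i.i.d.\ non-degenerate $X_n$ there are two classical facts about $W_n$. The first describes its shape: with probability 1
\begin{equation}\label{shape}
\frac1{b(n)}W_n\to{\cal E}
\end{equation}
in the Hausdorff distance, where ${\cal E}$ is the concentration ellipsoid of $X_1$ (see Goodman \cite{Goodman}). The second describes its combinatorics: for $0\le k\le d-1$,
\begin{equation}\label{RS}
Ef_k(W_n)\sim c_{d,k}(\ln n)^{\frac{d-1}2},\qquad
c_{d,k}=\frac{2^d}{\sqrt d}\binom d{k+1}\beta_{k,d-1}\,\pi^{\frac{d-1}2},
\end{equation}
where $\beta_{k,d-1}$ is the internal angle of the regular $(d-1)$-simplex at a $k$-face. This is due to R\'enyi and Sulanke \cite{RS} in the plane, to Raynaud \cite{Raynaud} for facets, and to Affentranger and Schneider \cite{AS} together with Baryshnikov and Vitale \cite{BV} in general. Laws of large numbers, central limit theorems and scaling limits followed in \cite{HR,BaranyVu,CY}, all for i.i.d.\ or Poisson samples.

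Relation (\ref{shape}) is now known to be very stable. After the papers \cite{DD,DP14}, Davydov and Paulauskas \cite{DP} proved that it holds, with ${\cal E}$ the ellipsoid of $X$, as soon as
\begin{equation}\label{weak}
X_n\Rightarrow X
\end{equation}
($\Rightarrow$ denotes weak convergence) and, for every $x\in\R^d$,
\begin{equation}\label{dep}
E\ip{X_n}{x}\ip{X_m}{x}\to0\quad\mbox{as }n,m,|n-m|\to\infty .
\end{equation}
Their theorem is stated in Banach spaces; we use it only in $\R^d$. As they point out, it gives information on the diameter, the volume and the surface area of $W_n$. It gives none on $f_k$, which is not continuous in the Hausdorff distance. So we ask: {\it is $(\ref{RS})$ as stable as $(\ref{shape})$?}

There is a good reason to doubt it. The faces are determined by differences of order $1/b(n)$ between the heights of extreme points, whereas (\ref{weak}) and (\ref{dep}), which contain no rates, fix these heights only up to $o(b(n))$. Already on the line the Poisson approximation of extremes needs a rate, such as Berman's condition $r(n)\ln n\to0$ on the covariance \cite{Berman}, and without it the limit law of the maximum can change \cite{MY}.

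The answer is nevertheless positive, provided that the sequence is uniformly non-degenerate: there is $\delta>0$ such that for all $n$ and all $x_1,\ldots,x_n\in\R^d$
\begin{equation}\label{nondeg}
E\Big(\sum_{i\le n}\ip{X_i}{x_i}\Big)^2\ge\delta^2\sum_{i\le n}|x_i|^2 .
\end{equation}
Under this condition $(X_1,\ldots,X_n)$ has a density, so for $n>d$ all facets of $W_n$ are a.s.\ simplices.

\begin{teo}\label{thm1}
Let a centered Gaussian sequence in $\R^d$, $d\ge2$, satisfy $(\ref{weak})$, $(\ref{dep})$ and $(\ref{nondeg})$. Then for $k=0,\ldots,d-1$
\begin{equation}\label{main}
\frac{f_k(W_n)}{(\ln n)^{(d-1)/2}}\to c_{d,k}\quad\mbox{in }L^1,\quad\mbox{as }n\to\infty .
\end{equation}
\end{teo}

We deduce this from a result on the directions, sizes and shapes of the facets. By (\ref{nondeg}) the limit $X$ is non-degenerate, and a linear change of variables makes it standard. Let $\Gamma_\theta$ be the convex hull of $d$ independent standard Gaussian vectors of the hyperplane $\theta^\perp$.

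\begin{teo}\label{thm2}
Assume the conditions of Theorem $\ref{thm1}$, with $X$ standard. Let $\psi(\theta,F)$ be a bounded continuous function of $\theta\in\Sp$ and of a $(d-1)$-simplex $F$ orthogonal to $\theta$, invariant under translations of $F$. Put $N_n(\psi)=\sum_F\psi(\theta_F,F)$, the sum being over the facets of $W_n$. Then
$$
\frac{N_n(\psi)}{b(n)^{d-1}}\to L(\psi):=\frac{(d-1)!}{d}\int_{\Sp}E\big[\,|\Gamma_\theta|\,\psi(\theta,\Gamma_\theta)\big]\,d\theta
\quad\mbox{in }L^1 .
$$
\end{teo}

In the plane, for instance, $W_n$ has about $2\sqrt{2\pi\ln n}$ edges. For standard $X$ their normals are asymptotically uniform, and their lengths have the limit density $\frac x2e^{-x^2/4}$, $x>0$.

\begin{remark}
Condition (\ref{nondeg}) does not restrict the rates in (\ref{weak}) and (\ref{dep}): any sequence satisfying these two conditions satisfies all three after the addition of an arbitrarily small independent Gaussian white noise. For a stationary sequence it is enough that the spectral density matrix be bounded away from zero.

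As an example, let the coordinates of $X_n$ be independent stationary sequences with covariance $r(n)=1/\ln\ln(|n|+e^e)$. Since $r$ is convex on $n\ge0$, it is a mixture of triangular covariances, in which white noise has the weight $r(0)-2r(1)+r(2)>0$. So both theorems apply. Yet, by \cite{MY}, the maximum of each coordinate has Gaussian fluctuations of order $(\ln\ln n)^{-1/2}$, in place of the Gumbel fluctuations of order $(\ln n)^{-1/2}$ of an i.i.d.\ sample.
\end{remark}

\begin{remark}
Some condition of non-degeneracy is needed in Theorem \ref{thm1}. Also, the weak convergence (\ref{weak}) does more there than fix the limit shape.

\begin{prop}\label{prop}
There exist centered Gaussian sequences in $\R^2$ of each of the following two kinds for which $(\ref{main})$ fails, even in probability:

{\rm (a)} conditions $(\ref{weak})$ and $(\ref{dep})$ hold, with $X$ standard;

{\rm (b)} the $X_n$ are independent, $(\ref{nondeg})$ holds, and $W_n/b(n)$ converges a.s.\ to the unit disc.
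\end{prop}

Example (b) adapts the constructions of non-elliptic limit shapes in \cite{DP,Dav26}. We do not claim that (\ref{nondeg}) is the weakest possible condition, and we leave open whether (\ref{main}) holds almost surely.
\end{remark}

\begin{remark}
The earlier results known to us on face numbers for dependent Gaussian points concern random walks \cite{KVZ,RZ}; for a single walk the order is $(\ln n)^{d-1}$. For deterministic points perturbed by independent Gaussian noise, upper and lower bounds are given in \cite{DGGT}.

Our proof also splits off an independent noise, and it counts facets by the Blaschke--Petkantschin formula, as in the classical case. The new point is a local statement about the remaining dependent part: its sections by typical extreme hyperplanes are asymptotically Gaussian. We get this by matching two estimates. An upper bound on the variance of a section comes from Dupin's formula for the curvature of a surface of buoyancy (for such bodies see \cite{HSW}). The opposite bound comes from Gaussian integration by parts, performed after conditioning on a noisy observation. This conditioning is Eldan's stochastic localization \cite{Eldan}, in the form given by El Alaoui and Montanari \cite{EM}.
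\end{remark}

\section{Proofs}

{\it Proof of Theorem $\ref{thm2}$.} There are five steps. Steps I--IV describe the extreme sections of the sample, and Step V counts the facets.

We may take $\delta<1$ in (\ref{nondeg}); put $\tau=\sqrt{1-\delta^2}$. Since only the law of the sequence matters, (\ref{nondeg}) allows us to write
$$
X_i=Y_i+\delta Z_i,
$$
where the $Z_i$ are i.i.d.\ standard and independent of the centered Gaussian sequence $Y=\{Y_i\}$. Then $\Cov Y_i\to\tau^2I$, and $Y$ satisfies (\ref{dep}). By polarization, (\ref{dep}) is uniform in $x\in\Sp$.

Below $b=b(n)$, the indices $i,j$ run from $1$ to $n$, and $C,c$ are positive constants independent of $n$ and $\theta$. The variables $\max_i|X_i|/b$ and $\max_i|Y_i|/b$ are bounded in every $L^p$, $p<\infty$. We say that an event holds {\it with overwhelming probability} (w.o.p.) if its complement has probability at most $Cn^{-c}$.

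\medskip
I. Extreme sections. Let $\varphi$ and $\overline\Phi$ be the standard normal density and tail. For $\theta\in\Sp$ write
$$
Y_i=\xi_i\theta+\eta_i,\qquad \eta_i\in\theta^\perp .
$$
For $s\in(0,n)$ define the $Y$-measurable level $t=t(\theta,s)$ by
\begin{equation}\label{level}
\sum_iP_i=s,\qquad P_i:=\overline\Phi\Big(\frac{t-\xi_i}\delta\Big)=\PP\{\ip{X_i}\theta>t\mid Y\},
\end{equation}
and put
$$
\lambda=\sum_i\frac1\delta\varphi\Big(\frac{t-\xi_i}\delta\Big),\qquad
p_i=\frac1{\lambda\delta}\varphi\Big(\frac{t-\xi_i}\delta\Big).
$$
Thus $\sum p_i=1$ and $\partial t/\partial s=-1/\lambda$. The conditional density of $X_i$, restricted to the hyperplane $t\theta+\theta^\perp$, defines the measure $\lambda p_i\mu_i$. Here $\mu_i$ is the law, given $Y$, of $t\theta+\eta_i+\delta G$, with $G$ standard Gaussian in $\theta^\perp$. We call $\mu=\sum_ip_i\mu_i$ the {\it section}.

\begin{lem}\label{lem1}
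For all $s\in(0,n)$ we have $\lambda\le C(1+s)b$, with $C$ independent of $s$. There is $\kappa>0$ such that, for fixed $s,\ve>0$, w.o.p.
$$
\Big|\frac\lambda{sb}-1\Big|\le\ve,\qquad \max_iP_i\le n^{-\kappa},\qquad\max_ip_i\le n^{-\kappa}.
$$
For fixed $s$, the ratio $t/b$ is bounded in every $L^p$, uniformly in $\theta$.
\end{lem}

{\it Proof.} The first bound holds because $\varphi(x)\le(1+b)\overline\Phi(x)$ for $x\le b$ and $\varphi(x)\le1/n$ for $x>b$. The last assertion follows from $|t|\le\max|\xi_i|+\delta|\overline\Phi^{-1}(s/n)|$.

Let $0<\alpha<(1-\tau)/4$. By the union bound, $\max|\xi_i|\le(\tau+\alpha)b$ w.o.p. Since $\sum_i\PP\{\ip{X_i}\theta>(1+\alpha)b\}\le Cn^{-c}$, Markov's inequality gives $t\le(1+\alpha)b$ w.o.p.

By (\ref{shape}), the median of $M=\max_i\ip{X_i}\theta$ is $(1+o(1))b$ uniformly in $\theta$. Gaussian concentration then gives $\PP\{M\le(1-\alpha)b\}\le Cn^{-c}$. But if $t<(1-\alpha)b$ and all $\xi_i\le(1-\alpha)b$, then $\PP\{M\le(1-\alpha)b\mid Y\}\ge e^{-2s}$, because $1-x\ge e^{-2x}$ on $[0,1/2]$. Hence, w.o.p.,
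\begin{equation}\label{gap}
|t-b|\le\alpha b,\qquad \tfrac12(1-\tau)b\le t-\xi_i\le3b\quad\mbox{for all }i.
\end{equation}
On this event the relation $\varphi(x)\sim x\overline\Phi(x)$ yields
\begin{equation}\label{lam}
\lambda=(1+o(1))\sum_iP_i\,\frac{t-\xi_i}{\delta^2}.
\end{equation}

Fix $\alpha'>0$ and call $i$ bad if $|\xi_i-\tau^2b|>\alpha'b$. On the half-plane $x+y\ge1$ the form $x^2/\tau^2+y^2/\delta^2$ attains its minimum $1$ only at $(\tau^2,\delta^2)$. So for small $\alpha$ it is at least $1+c$ on the set $\{x+y\ge1-\alpha,\ |x-\tau^2|\ge\alpha'\}$. Since $E\xi_i^2\to\tau^2$ uniformly in $\theta$, it follows that
$$
\sum_i\PP\{\ip{X_i}\theta>(1-\alpha)b,\ i\mbox{ is bad}\}\le Cn^{-c}.
$$
By Markov's inequality and (\ref{gap}), w.o.p.\ the sum of $P_i$ over bad $i$ is at most a negative power of $n$. For the other indices $(t-\xi_i)/\delta^2$ differs from $b$ by at most $(\alpha+\alpha')b/\delta^2$. Now (\ref{lam}) gives the estimate of $\lambda$, and then (\ref{gap}) gives those of $P_i$ and $p_i$. \halmos

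II. An upper bound for the variance. In Steps II--IV the number $s$ is fixed. Put $\bar\eta=\sum_ip_i\eta_i$.

\begin{lem}\label{lem2}
If $\theta$ is uniformly distributed on $\Sp$ and independent of $Y$, then
$$
\limsup_nE\sum_ip_i|\eta_i-\bar\eta|^2\le(d-1)\tau^2 .
$$
\end{lem}

{\it Proof.} Let $\rho$ be the sum of the conditional densities of $X_1,\ldots,X_n$ given $Y$. For $x\ne0$ put
$$
h(x)=\min_{r\in\R}\Big\{sr+\int(\ip yx-r)_+\,\rho(y)\,dy\Big\}.
$$
The minimum is attained at the level $t(x)$ for which the half-space $\{y:\ip yx>t(x)\}$ has $\rho$-mass $s$. The function $h$ is smooth and homogeneous of degree one, and
$$
\nabla h(x)=\int_{\ip yx>t(x)}y\,\rho(y)\,dy .
$$
Differentiating the equation for $t(x)$ at a unit vector $\theta$, we find that $\nabla t(\theta)$ is the barycenter $\bar y$ of $\mu$. One more differentiation gives Dupin's formula
$$
\nabla^2h(\theta)=\lambda\int y\otimes(y-\bar y)\,\mu(dy)=\lambda\Cov\mu .
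$$
By homogeneity, $\Delta h=(d-1)h+\Delta_{\Sp}h$ on the sphere, and the spherical Laplacian $\Delta_{\Sp}h$ has mean zero. Taking $r=(1+\ve)b$ in the definition of $h$, we obtain
$$
E\big[\lambda\operatorname{tr}\Cov\mu\big]=(d-1)Eh(\theta)\le(d-1)(1+\ve)sb+o(1).
$$
By Lemma \ref{lem1}, $\lambda\ge(1-\ve)sb$ w.o.p., and always $\operatorname{tr}\Cov\mu\le\max|Y_i|^2+d$. Therefore $\limsup_nE\operatorname{tr}\Cov\mu\le d-1$. It remains to note that
$\operatorname{tr}\Cov\mu=\sum_ip_i|\eta_i-\bar\eta|^2+(d-1)\delta^2$. \halmos

III. Integration by parts. We identify $\theta^\perp$ with $\R^{d-1}$ by an orthonormal basis $e_1,\ldots,e_{d-1}$ depending measurably on $\theta$. Let $K\ge2$, and let $\sigma_1,\ldots,\sigma_K$ be indices drawn independently from $(p_i)$, given $Y$.

\begin{lem}\label{lem3}
For each $n$ and $\theta$ there is, on an extension of the probability space, a random vector $S\in\R^{d-1}$ with the following properties. Given $Y$, the pair $(S,\sigma_1)$ is independent of $\sigma_2,\ldots,\sigma_K$; we have $E|S|^2\le E|\eta_{\sigma_1}-\bar\eta|^2$; and for all fixed $\omega_1,\ldots,\omega_K\in\R^{d-1}$, uniformly in $\theta$,
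\begin{equation}\label{stein}
E\Big[(S-\ii\tau^2\omega_1)\exp\Big\{\ii\sum_{l\le K}\ip{\omega_l}{\eta_{\sigma_l}}\Big\}\Big]\to0 .
\end{equation}
\end{lem}

A direct integration by parts would leave errors of the size of $b$ times a correlation, which need not be small. We gain the missing factor $1/b$ by first revealing some information on $\sigma_1$, too little to identify it.

\medskip
{\it Proof.} a) {\it Construction of $S$.} Represent $(Y_1,\ldots,Y_n)$ as a linear function of a standard Gaussian vector $g\in\R^{nd}$:
$$
\xi_i=\ip g{v_i},\qquad\ip{\eta_i}{e_k}=\ip g{w_i^k}.
$$
The vectors $u_i=(v_i,w_i^1,\ldots,w_i^{d-1})$ satisfy $|u_i|^2=E|Y_i|^2\le C_0$. Give the index $i$ the non-random label
$$
\ell_i=\big(\lfloor b^2\ip{v_i}{w_i^k}\rfloor\big)_{k\le d-1}.
$$
There are at most $Cb^{2d-2}$ different labels.

Let $\sigma=\sigma_1$ have the law $(p_i)$ given $g$. Take a standard normal variable $\zeta$, a standard Brownian motion $B$ in the space of the $u_i$, and a time $T$ uniform on $[0,\kappa b^2/(4C_0)]$, independent of each other and of everything else. We observe
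$$
O=(\ell,z,T,y),\qquad \ell=\ell_\sigma,\quad z=\xi_\sigma+\zeta,\quad y=Tu_\sigma+B_T .
$$
Let $m$ be the product of the counting measure on labels, Lebesgue measure on $\R$, and the law of $(T,B_T)$. Given $g$, the observation has density $Q=\sum_iq_i$ with respect to $m$, where
$$
q_i=p_i\,\mathbf 1_{\{\ell_i=\ell\}}\,\varphi(z-\xi_i)\exp\{\ip y{u_i}-T|u_i|^2/2\}.
$$
Given $(g,O)$, the law of $\sigma$ is $\pi_i=q_i/Q$. For a quantity $x=(x_i)$ depending on the index we write $\M x=\sum_i\pi_ix_i$ and $\tilde x_i=x_i-\M x$. Define
$$
S=\eta_\sigma-\M\eta .
$$
The independence property is clear. The bound on $E|S|^2$ holds because $\M\eta=E[\eta_\sigma\mid g,O]$ and $\bar\eta=E[\eta_\sigma\mid g]$.

\smallskip
b) {\it Conditional covariances are of order $1/b$.} If $\chi_i=\chi_i(g)$ and $|\chi_i|\le1$, then
\begin{equation}\label{loc}
E|\M(\tilde\chi u)|^2\le C/b^2 .
\end{equation}
Indeed, let $\M_r$ be the average obtained when $T$ is replaced by a fixed time $r$. It is the conditional expectation given $g,\ell,z$ and the path of $y_{r'}=r'u_\sigma+B_{r'}$ up to time $r$. In this filtration $y_r-\int_0^r\M_{r'}u\,dr'$ is a Brownian motion, and It\^o's formula gives
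$$
d\,\M_r\chi=\big\langle\M_r\big((\chi-\M_r\chi)u\big),\;dy_r-\M_ru\,dr\big\rangle .
$$
(Inner products are extended bilinearly to complex vectors.) The martingale $\M_r\chi$ is bounded by $1$, so $\int_0^\infty E|\M_r((\chi-\M_r\chi)u)|^2dr\le1$. Averaging over $T$ proves (\ref{loc}).

\smallskip
c) {\it Averaged vectors are short.} Call a random variable {\it small} if it is bounded by a constant and tends to $0$ in probability, uniformly in $\theta$. It then tends to $0$ in every $L^p$. By Lemma \ref{lem1}, $\sum p_i^2$ is small. Let us show that $\sum\pi_i^2$ is small too.

Let $R$ be the density, with respect to $m$, of the product of the uniform law on labels, the Cauchy law, and the law of $(T,B_T)$. Since $e^{T|u_i|^2}\le n^{\kappa/2}$,
$$
\int\frac{q_i^2}R\,dm\le Cb^{2d-2}(1+\xi_i^2)\,n^{\kappa/2}p_i^2 .
$$
Separating the sets $\{Q\le\ve R\}$ and $\{Q>\ve R\}$, we get
$$
E\Big[\sum_i\pi_i^2\,\Big|\,g\Big]=\int\sum_i\frac{q_i^2}Q\,dm
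\le\ve+\frac C\ve\,b^{2d-2}(1+\max_i\xi_i^2)\,n^{\kappa/2}\max_ip_i .
$$
The last term tends to $0$ in probability by Lemma \ref{lem1}, as required.

Let $(\nu_i)$ be $(p_i)$ or $(\pi_i)$. For each fixed $i_0$,
$$
\sum_{i\le i_0}\nu_i\le\Big(i_0\sum_i\nu_i^2\Big)^{1/2},\qquad
\sum_{|i-j|\le i_0}\nu_i\nu_j\le(2i_0+1)\sum_i\nu_i^2 .
$$
Hence (\ref{weak}) and (\ref{dep}) imply that the variables
\begin{equation}\label{small}
\sum_i\nu_i\|\Cov Y_i-\tau^2I\|,\qquad
\sum_{i,j}\nu_i\nu_j|\ip{v_i}{v_j}|,\qquad
\sum_{i,j}\nu_i\nu_j|\ip{w_i^k}{w_j^k}|
\end{equation}
are small. In particular, $\bar v=\sum p_iv_i$ and $\M w^k$ have small norms. More generally, for any scalars $x_i$ the norm of $\sum p_ix_iv_i$ is at most $\max|x_i|$ times a small variable.

\smallskip
d) {\it The computation.} Fix a coordinate $k$, write $w_i=w_i^k$, and put
$$
\chi_i=e^{\ii\ip{\omega_1}{\eta_i}},\qquad
H=\prod_{l=2}^K\sum_ip_ie^{\ii\ip{\omega_l}{\eta_i}},\qquad
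V=\M(\tilde\chi w).
$$
By (\ref{loc}), both $V$ and $\M(\tilde\chi v)$ are $O(1/b)$ in $L^2$.

Let $\nabla$ be the gradient in $g$, with $O$ fixed. From (\ref{level}), $\nabla t=\bar v$. So, with $a_i=(t-\xi_i)/\delta^2$,
$$
\nabla\ln p_i=a_i(v_i-\bar v)-\sum_jp_ja_j(v_j-\bar v).
$$
Put $a=(t-z)/\delta^2$, so that $a_i=a+(z-\xi_i)/\delta^2$. Then
\begin{equation}\label{score}
\nabla\ln q_i=A+av_i+(z-\xi_i)v_i',
\end{equation}
where
$$
A=-a\bar v-\sum_jp_ja_j(v_j-\bar v),\qquad v_i'=v_i+\delta^{-2}(v_i-\bar v).
$$
The variables $a/b$ and $\max|a_i|/b$ are bounded in $L^4$. Therefore c) shows that $A$ and $\nabla H$ are $o(b)$ in $L^2$. (Differentiating the exponentials in $H$ contributes only $O(1)$.)

The $k$-th coordinate of $E[S\exp\{\ii\sum\ip{\omega_l}{\eta_{\sigma_l}}\}]$ equals $E[H\ip gV]$. For fixed $O$ we apply Gaussian integration by parts to the vector field $HQV=H\sum_iq_i\tilde\chi_iw_i$, which is bounded and has derivatives of at most linear growth. Then we integrate with respect to $m$. Since $\nabla\M\chi=\M\nabla\chi+\M(\tilde\chi\nabla\ln q)$, the result is
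\begin{equation}\label{ibp}
E[H\ip gV]=E\ip{\nabla H}V+E\big[H\,\M\ip{\tilde w}{\nabla\chi}\big]
+E\big[H\,\M(\tilde\chi\ip{\tilde w}{\nabla\ln q})\big].
\end{equation}

The first term on the right is $o(b)\,O(1/b)=o(1)$. In the second, $\nabla\chi_i$ is bounded, $|\M w|$ is small, and
$\ip{w_i}{\nabla\chi_i}=\ii\chi_i\ip{(\Cov Y_i)e_k}{\omega_1}$.
By (\ref{small}) this term equals
$$
\ii\tau^2\ip{e_k}{\omega_1}\,E[H\chi_\sigma]+o(1),
$$
which is the value required in (\ref{stein}).

It remains to show that the third term tends to $0$. By (\ref{score}), the factor multiplying $H$ in it is
$$
\ip VA+a\,\M(\tilde\chi\ip wv)-a\ip{\M w}{\M(\tilde\chi v)}
+\M\big(\tilde\chi\,(z-\xi)\ip{\tilde w}{v'}\big).
$$
We estimate these four summands in $L^1$.
\begin{itemize}
\item The first is $O(1/b)\,o(b)$.
\item All indices charged by $\pi$ have the same label, so $\ip{w_i}{v_i}$ varies among them by at most $b^{-2}$. Since $\M\tilde\chi=0$, the second summand is at most $2|a|b^{-2}$ in modulus.
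\item By H\"older's inequality, the third has norm at most
$$\|a\|_4\,\|\M w\|_4\,\|\M(\tilde\chi v)\|_2=O(b)\,o(1)\,O(1/b).$$
\item We have $E\M(z-\xi)^2=E\zeta^2=1$ and $|\ip{\tilde w_i}{v_i'}|\le C(|\ip{w_i}{v_i}|+|\M w|+|\bar v|)$. Also $|\ip{w_i}{v_i}|\le\|\Cov Y_i-\tau^2I\|$. So the fourth tends to $0$ by the Cauchy--Schwarz inequality and (\ref{small}).
\end{itemize}
All these estimates are uniform in $\theta$. \halmos

IV. Typical sections are Gaussian. In this step $\theta$ is again uniform on $\Sp$ and independent of $Y$.

\begin{lem}\label{lem4}
Let $\Psi(\theta;x_1,\ldots,x_d)$ be bounded, measurable in $\theta$, continuous in $x_1,\ldots,x_d$, and invariant under their common translations. Then
$$
\int\Psi(\theta;\cdot)\,d\mu^{\otimes d}-\int\Psi(\theta;\cdot)\,d\gamma_\theta^{\otimes d}\to0\quad\mbox{in probability},
$$
where $\gamma_\theta$ is the standard Gaussian measure on $\theta^\perp$.
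\end{lem}

{\it Proof.} Put $U_l=\eta_{\sigma_l}-\bar\eta$. By Lemmas \ref{lem2} and \ref{lem3}, the vectors $(S,U_1,\ldots,U_K)$ are bounded in $L^2$. Consider a limit in law along a subsequence, and denote it by the same letters. By Fatou's lemma,
\begin{equation}\label{second}
E|S|^2\le(d-1)\tau^2,\qquad E|U_1|^2\le(d-1)\tau^2 .
\end{equation}
By uniform integrability, the relation $E[U_2\mid S]=0$ survives in the limit, and (\ref{stein}) becomes
\begin{equation}\label{stein2}
E\big[(S-\ii\tau^2\omega_1)e^{\ii\sum\ip{\omega_l}{U_l}}\big]=0\qquad\mbox{whenever }\sum_l\omega_l=0 .
\end{equation}
Take $\omega_1=-\omega_2=\omega$ and the other $\omega_l$ equal to zero, and differentiate at $\omega=0$. This gives $E\ip S{U_1}=E\ip S{U_1-U_2}=(d-1)\tau^2$. Together with (\ref{second}) it forces $S=U_1$ a.s.

The $U_l$ are exchangeable, so (\ref{stein2}) now says that their joint characteristic function $\phi$ satisfies $\nabla\phi(\omega)=-\tau^2\omega\phi(\omega)$ at all points $\omega=(\omega_1,\ldots,\omega_K)$ with $\sum\omega_l=0$. Hence $\phi(\omega)=e^{-\tau^2|\omega|^2/2}$ on this subspace, whatever the subsequence.

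Now add the independent terms $\delta G$ and recall that $\tau^2+\delta^2=1$. We see that the mutual differences of $K$ points drawn independently from $\mu$ converge in law to those of $K$ independent standard Gaussian vectors of $\R^{d-1}$.

Suppose first that $\Psi$, written in the basis $e_1,\ldots,e_{d-1}$, does not depend on $\theta$. Taking $K=2d$, we find that the mean of $\int\Psi\,d\mu^{\otimes d}$ tends to the required constant and its second moment tends to the square of this constant. So the lemma holds for such $\Psi$. Apply this to a countable convergence-determining family. Every subsequence then has a further subsequence along which, for almost all $(\theta,Y)$, the law of $(x_2-x_1,\ldots,x_d-x_1)$ under $\mu^{\otimes d}$ converges weakly to its Gaussian counterpart. The general case follows. \halmos

V. Counting the facets. We use the affine Blaschke--Petkantschin formula (\cite{SW}, Theorem 7.2.7): for measurable $u\ge0$,
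$$
\int_{(\R^d)^d}u\,dx=\frac{(d-1)!}2\int_\Sp\int_\R\int_{(t\theta+\theta^\perp)^d}u\,|F|\,dx\,dt\,d\theta,
\qquad F=\co\{x_1,\ldots,x_d\}.
$$
The factor $1/2$ disappears when one of the two normals of $F$ is specified. For $I=(i_1,\ldots,i_d)$ put
$$
p_I=\prod_lp_{i_l},\qquad J_I=\int|F|\,\psi(\theta,F)\,\mu_{i_1}(dx_1)\cdots\mu_{i_d}(dx_d).
$$
Given $Y$, the points $X_i$ are independent. Changing the variable $t$ to $s$, we obtain
\begin{equation}\label{mean}
E[N_n(\psi)\mid Y]=\frac1d\int_\Sp\int_0^n\lambda^{d-1}{\sum_I}'p_IJ_I\prod_{j\notin I}(1-P_j)\,ds\,d\theta ,
\end{equation}
where $\sum'$ is over $d$-tuples of distinct indices. This formula holds for any bounded measurable $\psi$. By Lemma \ref{lem1},
\begin{equation}\label{dom}
\lambda^{d-1}\prod_{j\notin I}(1-P_j)\le Cb^{d-1}(1+s)^{d-1}e^{-s}.
\end{equation}

Very small and very large facets can be discarded. By (\ref{mean}) and (\ref{dom}), the expected number of facets with $|F|\le\alpha$ is at most $C\alpha b^{d-1}$. The surface area of $W_n$ is at most $C\max|X_i|^{d-1}$, so the same bound holds for facets with $|F|\ge1/\alpha$. Using a continuous cut-off and linearity, we may thus assume that $0\le\psi\le1$ and that $\psi$ vanishes unless $\alpha\le|F|\le1/\alpha$, for some fixed $\alpha>0$. Constants may now depend on $\alpha$. The bound on the surface area shows that $N_n(\psi)/b^{d-1}$ is bounded in every $L^p$.

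Put
$$
\widehat N_n=\frac1d\int_\Sp\int_0^n\lambda^{d-1}e^{-s}\int|F|\,\psi(\theta,F)\,d\mu^{\otimes d}\,ds\,d\theta .
$$
By Lemma \ref{lem1}, $\widehat N_n\le Cb^{d-1}$. Lemmas \ref{lem1} and \ref{lem4}, dominated convergence, and the identity $\int_0^\infty s^{d-1}e^{-s}ds=(d-1)!$ give
\begin{equation}\label{hat}
\widehat N_n/b^{d-1}\to L(\psi)\quad\mbox{in }L^2 .
\end{equation}
For fixed $s$, Lemma \ref{lem1} shows that w.o.p.\ the product in (\ref{mean}) is $e^{-s}+o(1)$ uniformly in $I$, and that tuples with a repeated index have total weight $o(1)$. In view of (\ref{dom}), we conclude in the same way that
\begin{equation}\label{first}
EN_n(\psi)/b^{d-1}\to L(\psi).
\end{equation}

We turn to the second moment. Here ${\cal E}$ is the unit ball. By (\ref{shape}) there are $\ve_n\to0$ such that the events
$$
{\cal A}_n=\{(1-\ve_n)b\,{\cal E}\subset W_n\subset(1+\ve_n)b\,{\cal E}\}
$$
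have probability tending to $1$. On ${\cal A}_n$, every point $x$ of a facet $F$ satisfies $\ip x{\theta_F}\ge(1-\ve_n)b$ and $|x|\le(1+\ve_n)b$, whence
\begin{equation}\label{near}
|x/b-\theta_F|\le3\sqrt{\ve_n}.
\end{equation}
Fix $\ve\in(0,1)$. The square $N_n(\psi)^2$ is a sum over ordered pairs of facets. Write it as $\Sigma_1+\Sigma_2$, where $\Sigma_1$ collects the pairs with $|\theta_F-\theta_{F'}|\le\ve$.

On ${\cal A}_n$, for large $n$, the facets whose normals are within $\ve$ of a given $\theta$ lie in a ball of radius $2\ve b$. They lie on the boundary of a convex subset of this ball, so their total area is at most $C(\ve b)^{d-1}$. Hence
$$
\Sigma_1\le C\ve^{d-1}b^{2d-2}\quad\mbox{on }{\cal A}_n .
$$

Consider a pair counted in $\Sigma_2$, with normals $\theta,\theta'$ and levels $t,t'$. On ${\cal A}_n$, for large $n$, the two facets have no common vertex by (\ref{near}), and $t,t'\ge(1-\ve_n)b$. Since $|\theta+\theta'|\le\sqrt{4-\ve^2}$, a point lying beyond both hyperplanes has norm at least $(1+c_\ve)b$, where $c_\ve>0$. Put
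$$
D_n=\sum_j\PP\{|X_j|\ge(1+c_\ve)b\mid Y\}
+4d\,\overline\Phi\Big(\frac{(1-\ve_n)b-\max_j|Y_j|}\delta\Big).
$$
The first sum has mean $o(1)$, and $\max|Y_j|\le(1+\tau)b/2$ w.o.p. So $D_n\to0$ in probability. Given $Y$, for disjoint tuples $I,I'$ and two such hyperplanes, the probability that no $X_j$ with $j\notin I\cup I'$ lies beyond either of them is at most $e^{-s-s'+D_n}$.

Apply the Blaschke--Petkantschin formula to both tuples, use this bound, and then drop all restrictions on the indices and the hyperplanes. We get
$$
E[\Sigma_2\mathbf 1_{{\cal A}_n}\mid Y]\le e^{D_n}\widehat N_n^2 .
$$
The complement of ${\cal A}_n\cap\{D_n\le\ve\}$ contributes $o(b^{2d-2})$ to $EN_n(\psi)^2$, by the $L^4$ bound. Thus (\ref{hat}) gives
$$
\limsup_n\frac{EN_n(\psi)^2}{b^{2d-2}}\le e^\ve L(\psi)^2+C\ve^{d-1}.
$$
Letting $\ve\to0$ and using (\ref{first}), we obtain $N_n(\psi)/b^{d-1}\to L(\psi)$ in $L^2$ for the truncated functions, and hence in $L^1$ for all $\psi$ in the statement. \halmos

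{\it Proof of Theorem $\ref{thm1}$.} Invertible linear maps preserve the hypotheses and the face numbers, so let $X$ be standard. For a $k$-face $G$ of a facet $F$, let $T(G,F)\subset\theta_F^\perp$ be the tangent cone of $F$ at the barycenter $x_G$ of $G$. The internal angle of $F$ at $G$ is $\gamma_{\theta_F}(T(G,F))$. Let $\psi_k(F)$ be the sum of the internal angles of $F$ at its $k$-faces. It is a bounded, continuous and translation invariant function of a non-degenerate simplex.

On ${\cal A}_n$ the origin is interior to $W_n$, so the cones spanned by the facets tile $\R^d$. Looking at this tiling near $x_G$, we see that the cones $\R x_G+T(G,F)$, $F\supset G$, also tile $\R^d$. Hence, with $\gamma$ the standard Gaussian measure on $\R^d$,
$$
f_k(W_n)=\sum_F\ \sum_{G\subset F,\ \dim G=k}\gamma\big(\R x_G+T(G,F)\big).
$$
The linear map which fixes $\theta_F^\perp$ pointwise and sends $\theta_F$ to $x_G/b$ takes $\R\theta_F+T(G,F)$ onto $\R x_G+T(G,F)$. By (\ref{near}) it is within $3\sqrt{\ve_n}$ of the identity, so it changes the Gaussian measure of a Borel set by $o(1)$, uniformly over sets. Therefore
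$$
|f_k(W_n)-N_n(\psi_k)|\le o(1)\,N_n(1)\quad\mbox{on }{\cal A}_n .
$$
Outside ${\cal A}_n$ both $f_k(W_n)$ and $N_n(\psi_k)$ are at most $2^dN_n(1)$, and $N_n(1)/b^{d-1}$ is uniformly integrable by Theorem \ref{thm2}. It follows that $f_k(W_n)/b^{d-1}\to L(\psi_k)$ in $L^1$.

The limit does not depend on the sequence. Taking an i.i.d.\ sequence and comparing with (\ref{RS}), we find $2^{(d-1)/2}L(\psi_k)=c_{d,k}$. \halmos

{\it Proof of Proposition $\ref{prop}$.} (a) Let $Z_j$ be i.i.d.\ standard in $\R^2$, let $J$ be the rotation by $\pi/2$, and put
$$
X_{2j-1}=Z_j,\qquad X_{2j}=Z_j+2^{-j}JZ_j .
$$
Conditions (\ref{weak}) and (\ref{dep}) are clear. Let $V_m=\co\{Z_1,\ldots,Z_m\}$, and let $N'_m$ be the number of $j\le m$ such that $\ip{Z_j-Z_i}{Z_j}>0$ for all other $i\le m$. Such $Z_j$ are vertices, so $N'_m\le f_0(V_m)$, and $N'_m/\sqrt{\ln m}$ is uniformly integrable by Theorem \ref{thm1}. Conditioning on $|Z_j|$, we find
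$$
EN'_m=m\int_0^\infty re^{-r^2/2}(1-\overline\Phi(r))^{m-1}dr\sim\sqrt{2\pi}\,b(m),
$$
because the middle expression is $\sqrt{2\pi}$ times the expected positive part of the maximum of $m$ independent standard normal variables. Thus $N'_m/\sqrt{\ln m}$ does not tend to $0$ in probability. It is now enough to show that, with probability tending to $1$,
\begin{equation}\label{twins}
f_0(W_{2m})\ge f_0(V_m)+N'_m .
\end{equation}

By (\ref{shape}), with probability tending to $1$, $V_m$ contains the centered disc of radius $0.9\,b(m)$, while $|X_i|\le0.8\,b(m)$ for $i\le2\sqrt m$. By the union bound we may also assume that all $|Z_j|\le m$, and that for distinct indices the areas of the triangles $Z_iZ_jZ_l$ and the numbers $|\ip{Z_j-Z_i}{Z_j}|$ exceed $m^{-10}$; these variables have bounded densities.

Then each vertex $Z_j$ of $V_m$ is at distance at least $m^{-11}$ from the convex hull of the other $Z_i$, whereas $|X_{2i}-X_{2i-1}|\le m2^{-\sqrt m}$ for $i>\sqrt m$. So, for large $m$, at least one of $X_{2j-1},X_{2j}$ is a vertex of $W_{2m}$. If $j$ is counted by $N'_m$, both are vertices: they are exactly the two sample points which maximize $\ip\cdot{Z_j}$. This proves (\ref{twins}).

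\smallskip
(b) Let $\delta=1/8$. For $m\ge4$ and $0\le j<m$, let $e_{m,j}$ be the unit vector with polar angle $\pi j/m$, and put
$$
R_{m,j}=\delta^2I+(1-\delta^2)\,e_{m,j}\otimes e_{m,j}.
$$
We shall choose integers $0=n_3<n_4<\ldots$ with $n_m\ge\max\{e^{m+1},3n_{m-1}\}$. The $X_i$ are independent, and in the $m$-th block $n_{m-1}<i\le n_m$ the vector $X_i$ has covariance $R_{m,j}$, where $j\equiv i\pmod m$. Condition (\ref{nondeg}) is clear.

Since all covariances are at most $I$, a.s.\ $\max_{i\le n}|X_i|\le(1+o(1))b(n)$. If $n$ is in the $m$-th block, $m\ge5$, then $m\le\ln n$, and one of the blocks $m'\in\{m-1,m\}$ contains at least $n/3$ of the indices $i\le n$. So, apart from an event of probability at most $C\exp\{-n^c\}$, the support function of $W_n$ exceeds $(1-\ve)b(n)$ in all the directions $\pm e_{m',j}$. By the Borel--Cantelli lemma, $W_n/b(n)$ converges a.s.\ to the unit disc.

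Now fix $m$ and $n_{m-1}$, and let $n=n_m$ tend to infinity. Let $W^{(j)}$ be the hull of the points of the $m$-th block with covariance $R_{m,j}$. By (\ref{shape}), the support function of $W^{(j)}/b(n)$ converges uniformly to $(\delta^2+(1-\delta^2)\ip\theta{e_{m,j}}^2)^{1/2}$. Every direction is within the angle $\pi/(2m)$ of some $\pm e_{m,j}$. Hence, with probability tending to $1$, every vertex of $W_n$ is a vertex of some $W^{(j)}$ with an outer normal within the angle $\pi/m$ of $\pm e_{m,j}$. For each $j$, the number of such vertices exceeds by at most $2$ the number of edges of $W^{(j)}$ with normals in these two arcs.

The map $R_{m,j}^{-1/2}$ turns $W^{(j)}$ into the hull of a standard Gaussian sample. It turns the two arcs of normals into arcs of half-length $\arctan(\delta\tan(\pi/m))\le2\delta\pi/m$, which cover at most the fraction $4\delta/m=1/(2m)$ of the circle. Applying Theorem \ref{thm2} and summing over $j$, we see that $n_m$ can be chosen so large that
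$$
\PP\Big\{f_0(W_{n_m})\le\tfrac23\,c_{2,0}\sqrt{\ln n_m}\Big\}\ge\tfrac12 .
$$
Making this choice successively for $m=4,5,\ldots$, we obtain the required sequence. \halmos

\end{document}
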